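# Approximation Algorithms for Coloring with a Forbidden Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coloring heuristics studied by Johnson in 1974 are compared with all efficient algorithms, on graphs that exclude a fixed induced subgraph $H$. For every $H$, either first fit has a bounded worst case ratio or, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $o(\log n)$. The first case holds when $H$ is an induced subgraph of $P_4$ or of a star plus an isolated node, and the second for all other $H$. Repeated removal of a maximum independent set is therefore optimal up to a constant factor on, for instance, $P_5$-free graphs. Along two sequences of graphs $H$ its leading terms, $\ln n$ and $\frac12\ln n$, are optimal in the limit. Finally, let $H$ be a subdivided star with at least four legs, three of them of length at least two. We give a new algorithm and show that the best ratio attainable in time $2^{(\log n)^a}$, for fixed $a\ge4$, is $n^{\Theta(1/\log\log n)}$. Here the lower bound assumes a weak form of the exponential time hypothesis.

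## 1. Introduction

Johnson [17] observed three types of worst case behavior among approximation algorithms: a bounded ratio, a logarithmic ratio, and a ratio growing as a power of the problem size. Two of his coloring algorithms concern us here. Algorithm $D1$, a version of first fit due to Welsh and Powell, is fast but can be very bad. Algorithm $D3$, which repeatedly removes a maximum independent set, has a logarithmic ratio, but Johnson set it aside because its main step is NP-hard.

That step has since been made efficient on many classes defined by a forbidden induced subgraph $H$. We therefore ask: *for which $H$ are these two heuristics as good as any efficient algorithm?* We find four types of behavior. Below, $n$ is the number of nodes, and lower bounds rest on the complexity assumptions of Section 2.

**BOUNDED.** If $H$ is an induced subgraph of $P_4$ or of some $K_{1,t}+K_1$, first fit has a bounded ratio. For *every* other $H$, every polynomial-time algorithm has ratio $\Omega(\log n)$.

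**LOGARITHMIC.** If $H$ is not of the first type, and its components are paths or subdivided claws, $D3$ is optimal up to a constant factor among quasi-polynomial algorithms. For $H=tK_2$ and $H=K_2+tK_1$ it runs in polynomial time, and its leading constants $1$ and $\frac12$ become optimal as $t$ grows.

**INTERMEDIATE.** Suppose the components of $H$ are subdivided stars, and one of them has at least four legs, three of length at least two. Then for every $\delta>0$ the ratio $n^{\delta/\log\log n}$ is attainable in quasi-polynomial time, but $n^{o(1/\log\log n)}$ is not. The same holds for maximum independent set. Johnson asked what types of behavior exist beyond his three, and this is one, with matching bounds.

**POLYNOMIAL.** If $H$ has a cycle, the ratio $n^\epsilon$ is unattainable for some $\epsilon>0$. This follows by a standard method and is included for completeness.

The closest earlier result on coloring is that of Král', Kratochvíl, Tuza, and Woeginger [18]. They showed that *exact* coloring is polynomial if $H$ is an induced subgraph of $P_4$ or $K_{1,2}+K_1$, and NP-hard otherwise. Our logarithmic bound is related to the hardness of covering by sets that pairwise share at most one point, due to Kumar, Arya, and Ramesh [19].

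For independent sets, the problem is quasi-polynomial when the components of $H$ are paths or subdivided claws [14], and APX-hard otherwise (Alekseev [1]; see [4, 8]). Bonnet, Thomassé, Tran, and Watrigant [4] proved $n^\epsilon$ lower bounds when $H$ has a cycle. Trade-offs between time and ratio were obtained for graphs of bounded twin-width in [3]. We know of no earlier classification of the graphs $H$ for which coloring has a bounded ratio, and of no published matching bounds of the intermediate type.

Section 2 fixes the framework. Sections 3–5 treat stars, cycles, and matchings, and give the classification. Sections 6 and 7 treat subdivided stars, and Section 8 lists what remains open.

## 2. Algorithms and Forbidden Subgraphs

A graph is *$H$-free* if it has no induced copy of $H$. We write $\mathrm{GC}(H)$ and $\mathrm{MIS}(H)$ for graph coloring and maximum independent set on $H$-free inputs, and $\chi$ and $\alpha$ for the optimal values. An algorithm *has ratio* $\rho(n)$ if, for all sufficiently large $n$, every solution it can choose on an $n$-node input is within a factor $\rho(n)$ of optimal. *Quasi-polynomial* time is time $2^{(\log n)^{O(1)}}$, and $\log$ is to base 2.

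The path on $t$ nodes is $P_t$. A sum of graphs is a disjoint union. $N(X)$ is the set of nodes with a neighbor in $X$, and $N[X]=N(X)\cup X$. A *spider*, or subdivided star, is a tree with at most one node of degree above 2. The paths from that node to the leaves are its *legs*. A *subdivided claw* is a spider with three legs.

Both of Johnson's algorithms have the following form.

1. Set LEFT to the set of all nodes.
2. If LEFT is empty, halt.
3. Choose an independent subset of LEFT, give it a new color, and remove it from LEFT.
4. Go to 2.

A *first fit* algorithm, such as $D1$, chooses an inclusion-maximal set in Step 3. Algorithm $D3$ chooses a set of maximum size. By [17, Lemma 2], if LEFT can be partitioned into nonempty independent sets of sizes $n_1,\dots,n_j$, then the number of further colors used by $D3$ is at most

$$\sum_{i=1}^j(1+\ln n_i).\tag{2.1}$$

In particular, $D3$ has ratio $1+\ln n$.

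The lower bounds of Sections 4 and 5 assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Section 7 uses a stronger assumption, which follows from the randomized exponential time hypothesis.

**(E)** For some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of formulas of length $s$ in time $2^{s^\delta}$.

The reductions in Sections 4 and 5 take randomized polynomial time. Under (E), their conclusions therefore hold for quasi-polynomial algorithms as well.

## 3. Stars

First fit is optimal on $P_4$-free graphs [5]. There is one more family on which it does well.

**Theorem 1.** *For $t\ge2$, every first fit algorithm has ratio $2t-2$ for $\mathrm{GC}(K_{1,t}+K_1)$.*

*Proof.* Let $I$ be an independent set of $2t-1$ nodes in the input $G$. Every node either has fewer than $t$ neighbors in $I$ or is adjacent to all of $I$, since otherwise it would be the center of an induced $K_{1,t}+K_1$. Let $a$ be a node of the first kind and $b$ one of the second. If they were nonadjacent, then $a\notin I$, and $a$, $b$, and $t$ non-neighbors of $a$ in $I$ would induce $K_{1,t}+K_1$. So all edges between the two kinds are present.

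Call the components of the complement of $G$ its *parts*. We have shown that the center and the leaves of an induced $K_{1,2t-1}$ cannot lie in one part. Hence a part with chromatic number $\chi_j$ induces a graph of maximum degree at most $(2t-2)(\chi_j-1)$.

Every color class lies in one part, and $\chi(G)=\sum_j\chi_j$. A node in the last first fit class of a part has a neighbor in each earlier class of that part. The part therefore receives at most $(2t-2)(\chi_j-1)+1\le(2t-2)\chi_j$ colors. ∎

## 4. Cycles

The next theorem uses the random sparsification of Erdős, as applied in [4, 9].

**Theorem 2.** *If $H$ has a cycle, there is an $\epsilon>0$ such that no polynomial-time algorithm has ratio $n^\epsilon$ for $\mathrm{GC}(H)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* It is NP-hard to estimate the chromatic number of an $s$-node graph $G$ within a factor $s^{1/2}$ [22]. Let $H$ have a cycle of length $g$, and put $M=s^{4g}$. Replace each node of $G$ by a block of $M$ nodes. Join each pair of nodes in adjacent blocks independently with probability $s^3/M$.

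The expected number of cycles of length at most $g$ is at most $gM$. So with probability $1-o(1)$ there are fewer than $sM/2$ of them.

Two sets of $M/s$ nodes in adjacent blocks are joined by $sM$ edges in expectation. By the Chernoff bound, all such pairs of sets are joined by at least $sM/2$ edges, except with probability at most $s^24^Me^{-sM/8}=o(1)$.

Delete an edge from each cycle of length at most $g$. The resulting graph $G'$ is $H$-free, and $\chi(G')\le\chi(G)\le s$. Given an optimal coloring of $G'$, the most frequent color in each block gives a proper coloring of $G$. Thus $\chi(G')=\chi(G)$ with probability $1-o(1)$, and we may take $\epsilon=1/(8g+2)$. ∎

## 5. Matchings

Johnson bounded $D3$ by viewing coloring as a set covering problem. We now reduce in the opposite direction, with almost no loss, while keeping a small subgraph out.

Consider a family of $m$ sets covering $p$ points, and let $\tau$ be the size of a smallest subcover. We use the following theorem of Dinur and Steurer [7, Corollary 1.5], proved through the reduction of Moshkovitz [20].

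**(SC)** For every $\delta>0$, it is NP-hard to estimate $\tau$ within a factor $(1-\delta)\ln p$, even when $m\le p^\delta$.

The restriction on $m$ is not in their statement, but it holds for their instances. The sets are indexed by the (vertex, label) pairs of a label cover instance. The points come from a partition system whose size may be taken to be any large fixed power of the size of that instance. Theorems 3 and 4 need only $m\le p$.

Identify each point with the set $e\subseteq\{1,\dots,m\}$ of indices of the sets containing it. Fix $0<\delta\le1/6$ and an integer $M\ge2m^3/\delta^2$, and put

$$n=\lceil 40\,\delta^{-1}p\,m^3M\ln(mM)\rceil .$$

A *symbol* is a pair $(i,a)$ with $1\le i\le m$ and $1\le a\le M$. To form a random *word*, choose a point $e$ uniformly. Then take one symbol $(i,a_i)$ for each $i\in e$, with the $a_i$ uniform and independent. The nodes of the graph $G_M$ are $n$ independently drawn words, and two nodes are adjacent when their words are disjoint.

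**Lemma 1.** *We always have $\chi(G_M)\le M\tau$. With probability at least $1-e^{-M}$, every graph obtained from $G_M$ by deleting at most $M$ nodes has chromatic number greater than $(1-3\delta)M\tau$.*

*Proof.* The words containing a given symbol form an independent set. The $M\tau$ symbols $(i,a)$ with $i$ in an optimal subcover meet every word. This gives the upper bound.

Define a *scheme* to be a set $A$ of at most $(1-3\delta)M\tau$ symbols, together with a set $P$ of at most $m^3M$ pairs of distinct symbols. A word *escapes* the scheme if it contains no symbol of $A$ and no pair of $P$.

A color class is a family of pairwise intersecting words. Suppose they have no common symbol. Take one member $u$, and for each $\sigma\in u$ take a member $u_\sigma$ not containing $\sigma$. Every member then contains one of the at most $m^2$ pairs $\{\sigma,\sigma'\}$ with $\sigma\in u$ and $\sigma'\in u_\sigma$.

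Since $\tau\le m$, any set of nodes colorable with at most $(1-3\delta)M\tau$ colors therefore has a scheme from which none of its words escapes. It suffices to show that more than $M$ words escape every scheme.

Fix a scheme, and let $x_i$ be the fraction of the symbols $(i,\cdot)$ that lie in $A$. Select set $i$ independently with probability $\min\{1,x_i/(1-\delta)\}$. The expected number selected is at most $(1-2\delta)\tau$. One more set for each uncovered point completes a cover, so the expected number of uncovered points is at least $2\delta$.

Call a point $e$ *open* if $x_i<1-\delta$ for all $i\in e$. Only open points can be uncovered, so

$$\sum_{e\text{ open}}\ \prod_{i\in e}(1-x_i)\ge2\delta .$$

Thus, with probability at least $2\delta/p$, a random word comes from an open point and avoids $A$. Given this event and the point, its symbols are independent, and each is uniform over more than $\delta M$ values. It then contains a pair of $P$ with probability at most $m^3M/(\delta M)^2\le1/2$. So a random word escapes with probability at least $\delta/p$.

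The expected number of escaping words is at least $40m^3M\ln(mM)$. By the Chernoff bound, the probability that at most $M$ escape is at most $(mM)^{-5m^3M}$. There are at most $(mM)^{3m^3M}$ schemes, and the lemma follows. ∎

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $(\ln n)/150$ for coloring graphs that are both $2K_2$-free and $(K_2+2K_1)$-free.*

*Proof.* Take an instance with $m\le p$ and $p$ large. Use Lemma 1 with $\delta=1/6$ and $M=p^{25}$, so that $n\le p^{30}$ and $nm/M\le p^6$.

A *$j$-ring* is a cyclic sequence of $j$ distinct nodes alternating with $j$ distinct symbols, in which each node's word contains the two symbols beside it. The expected number of $j$-rings is at most $n^j(mM)^jM^{-2j}\le p^{6j}$. So with probability $1-o(1)$ we can destroy all rings with $2\le j\le4$ by deleting one node from each, at most $M$ nodes in all.

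An induced $2K_2$ or $K_2+2K_1$ would give disjoint words $a,b$ and two further nodes $c,c'$ whose words meet both. Go around $a,c,b,c'$, choosing a shared symbol between each two consecutive words. Since $a$ and $b$ are disjoint, two of these symbols can coincide only if both are beside $a$ or both are beside $b$. Omit $a$ or $b$ when that happens. We obtain a ring with $2\le j\le4$. Hence the remaining graph has neither subgraph.

With probability $1-o(1)$, its chromatic number lies between $M\tau/2$ and $M\tau$. The supposed algorithm would thus estimate $\tau$ within a factor $0.4\ln p$, contrary to (SC). ∎

We can now give the classification.

**Theorem 4.** *If $H$ is an induced subgraph of $P_4$ or of some $K_{1,t}+K_1$, every first fit algorithm has a bounded ratio for $\mathrm{GC}(H)$. For every other $H$, no polynomial-time algorithm has ratio $(\ln n)/150$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

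*Proof.* The first statement was shown in Section 3. By Theorems 2 and 3, it remains to check that a forest $H$ with no induced $2K_2$ or $K_2+2K_1$ is on our list.

For each edge $ab$ of such a forest, at most one node lies outside $N[\{a,b\}]$. If $H$ has no edges, it is an induced subgraph of a star. Otherwise it has one component with an edge, and at most one other node. If that component is a star, we are done. If not, it contains an induced path $abcd$. Any fifth node would need a neighbor in $\{a,b\}$ and a neighbor in $\{c,d\}$, which would close a cycle. So $H=P_4$. ∎

Suppose that $H$ is not on the list and that its components are paths or subdivided claws. Then $D3$ runs in quasi-polynomial time by [14]. Under (E), the best quasi-polynomial ratio is therefore $\Theta(\log n)$, and $D3$ attains it. For $H=2K_2$, $P_5$, or $P_6$, the same is true of polynomial time, by [15], assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

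In two families we can also find the leading constant.

**Theorem 5.** *For every fixed $t$, $D3$ can be implemented in polynomial time for $\mathrm{GC}(tK_2)$ and $\mathrm{GC}(K_2+tK_1)$. It has ratio $\ln n+1$ for the first and $\frac12\ln(tn)+\frac32$ for the second.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\epsilon>0$ and all sufficiently large $t$, no polynomial-time algorithm has ratio $(1-\epsilon)\ln n$ for the first, or ratio $(\frac12-\epsilon)\ln n$ for the second.*

*Proof.* The maximal independent sets of a $tK_2$-free graph can be listed in polynomial time [2], and a $(K_2+tK_1)$-free graph is $(t+1)K_2$-free. This gives the running times. The first ratio follows from (2.1).

For the second ratio, extend the classes of an optimal coloring to maximal independent sets $I_1,\dots,I_\chi$. Suppose an independent set $Z$ contains a node $x\notin I_j$. Then $x$ has a neighbor $y\in I_j$, and neither $x$ nor $y$ has a neighbor in $Z\cap I_j$. So $|Z\cap I_j|<t$.

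It follows that every independent set of more than $t\chi$ nodes lies in some $I_j$. When $D3$ chooses such a set, it takes all that is left of $I_j$, so this happens at most $\chi$ times. Applying (2.1) afterward bounds the ratio by $2+\ln(t\chi)$. Applying it at the start, with concavity, gives $1+\ln(n/\chi)$. The claimed ratio is the average of these two bounds.

For the lower bounds, fix a small $\delta\le1/9$, and take an instance of (SC) with $m\le p^\delta$ and $p$ large.

*The case $K_2+tK_1$.* Put $M=\lceil p^{1+7\delta}\rceil$. Then $n\le p^{2+12\delta}\le p^4$ and $nm^2/M^2\le p^{-\delta}$. A random word meets two given disjoint words with probability at most $m^2/M^2$. So the expected number of induced copies of $K_2+tK_1$ in $G_M$ is at most

$$n^{t+2}(m/M)^{2t}\le p^{8-\delta t},$$

which is $o(1)$ for $t>8/\delta$.

*The case $tK_2$.* Put $M=\lceil p^{5\delta}\rceil$, so that $n\le p^{1+9\delta}\le p^2$. Let $r=\lceil4/\delta\rceil$ and $t=2r4^r$; the result for larger $t$ follows at once.

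Consider a list $a_1,b_1,\dots,a_t,b_t$ of distinct nodes. The *old part* of a word in the list consists of its symbols that occur earlier in the list. Given the earlier words, the old part has at least $r$ symbols with probability at most $(2tm/M)^r\le p^{-12}$. Hence the probability that some list has $t/2$ or more such words is at most $n^{2t}4^tp^{-6t}=o(1)$.

Assume there is no such list, and suppose the pairs $a_ib_i$ form an induced matching. For more than $r4^r$ indices $i$, the old parts $A_i$ of $a_i$ and $B_i$ of $b_i$ both have fewer than $r$ symbols. Consider only these indices.

For $i<j$, the word $a_i$ meets $b_j$, and hence meets $B_j$. If $A_i\cap B_j=\varnothing$, then some symbol of $B_j$ first occurs in $a_i$. For each $j$ this happens for fewer than $r$ indices $i$. So we can split the indices greedily into $r$ groups within which it never happens. One group has more than $4^r$ indices, and on it

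$$A_i\cap B_i=\varnothing,\qquad A_i\cap B_j\ne\varnothing\quad(i<j).$$

Frankl's theorem [12] says that such a sequence of pairs of sets, each of size at most $r$, has length at most $\binom{2r}{r}\le4^r$. This is a contradiction, so $G_M$ is $tK_2$-free.

In either case, Lemma 1 turns an algorithm with ratio $\rho(n)$ into an estimate of $\tau$ within a factor $\rho(n)/(1-3\delta)$. For the ratios in the theorem, our bounds on $n$ make this less than $(1-\delta)\ln p$ once $\delta$ is small in terms of $\epsilon$. ∎

## 6. Spiders I: An Algorithm

Once a component of $H$ has four legs, Step 3 of $D3$ is NP-hard again. We replace it by a recursive local search. An integer $k$, with $2\le k\le n$, governs the trade between time and quality.

**Theorem 6.** *Suppose every component of $H$ is a spider. There is a constant $c_H$ such that, in deterministic time $2^{O(k\log^3n)}$, one can attain ratio $n^{c_H/\log k}$ for $\mathrm{MIS}(H)$ and ratio $n^{c_H/\log k}(1+\ln n)$ for $\mathrm{GC}(H)$.*

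Let $\Sigma_t$ be the spider with $t$ legs of length $t$. Choose $t\ge3$ so that $H$ is an induced subgraph of $t\Sigma_t$. Our inputs are then $t\Sigma_t$-free. Put

$$K=4t^2(5t^2+3),\qquad L=5K^2,\qquad C=64L,\qquad q=\lceil Lk\ln n\rceil .$$

The search is a procedure IMPROVE$(d,U,J,w)$. Here $d\ge0$ is an integer, $U$ is a set of nodes, and $J$ is an independent set with positive weights $w$. The *cost* of a set $X$ is the weight it would displace from $J$, namely $c(X)=w(J\cap N[X])$. The procedure either fails or returns a nonempty independent set $S\subseteq U$ with $|S|\ge c(S)$.

1. If there is such an $S$ with at most $2q$ nodes, return it. Otherwise, if $d=0$, fail.
2. Take an untried independent set $Y\subseteq U$ with $|Y|\le q$. If none remains, fail. Set $U'=U-N[Y]$, $J'=J-N[Y]$, and $S=\varnothing$.
3. Let $w'$ equal $4w$ on $J'$ and $2$ on $S$. Call IMPROVE$(d-1,U',J'\cup S,w')$. If it fails, go to 2.
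4. Let $X$ be the set returned. Set $S=(S-N[X])\cup X$ and $J'=J'-N[X]$.
5. If $|S|\ge c(S)$, return $S$. Otherwise go to 3.

Throughout, $J'$ and $S$ are disjoint and their union is independent. Guessing $Y$ to eliminate nodes with many neighbors in the optimum is a device of Chudnovsky, Pilipczuk, Pilipczuk, and Thomassé [6]. Requiring an exchange to gain a multiple of what it displaces is familiar from streaming algorithms for matching [11].

We must show that each level of recursion shrinks the problem by a factor $k$ while losing only a *constant* factor. This takes two lemmas on bipartite graphs. The first combines the path argument of Gyárfás [16] with the removal of nodes that see much of a largest neighborhood, a device also used in [21].

**Lemma 2.** *Let $B$ be a nonempty $\Sigma_t$-free bipartite graph with positive node weights $\nu$, and let $D=\max_v\nu(N[v])$. Then some nonempty set $R$ satisfies $\nu(N[R])\le K\min\{D,\nu(R)\}$.*

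*Proof.* Put $\eta=1/(4t^2)$. It suffices to find $R$ with $\nu(R)\ge\eta D$ and $\nu(N[R])\le(5t^2+3)D$. Suppose there is none. In particular, every node has weight less than $\eta D$. Call a component *large* if its weight exceeds $2D$. Then:

(∗) If $\nu(Z)\le5t^2D$, the components of $B-Z$ that are not large have total weight less than $\eta D$.

Indeed, otherwise a minimal union of them with weight at least $\eta D$ has weight at most $3D$, and serves as $R$.

Let $v$ attain $D$, and put $A=N(v)$, so that $\nu(A)>(1-\eta)D$. Let $Z_0$ be the set of nodes $u$ with $\nu(N[u]\cap A)>\eta D$. Then $v\in Z_0$. Since $A$ is independent, $A\cap Z_0=\varnothing$. Also,

$$\eta D\,\nu(Z_0)\le\sum_u\nu(u)\,\nu(N[u]\cap A)=\sum_{a\in A}\nu(a)\,\nu(N[a])\le D^2,$$

so $\nu(Z_0)\le4t^2D$.

We build an induced $\Sigma_t$ centered at $v$, one leg at a time, with all its other nodes outside $Z_0$. Let $W$ be the nodes, other than $v$, of the at most $t-1$ legs built so far. Put $Z=Z_0\cup N[W]$. Since $\nu(A\cap Z)\le t^2\eta D=D/4$, statement (∗) gives a large component $Q_0$ of $B-Z$ that meets $A$.

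Set $v_0=v$. Suppose, for some $i<t$, that $Q_i$ is a large component of $B-Z-N[\{v_0,\dots,v_{i-1}\}]$, and that $v_i\notin Q_i$ has a neighbor in $Q_i$. The set $Q_i-N[v_i]$ has weight above $D$, and it is a union of components of $B-Z-N[\{v_0,\dots,v_i\}]$. The deleted weight is at most

$$4t^2D+t(t-1)D+tD=5t^2D.$$

By (∗), one of these components, say $Q_{i+1}$, is large. Since $Q_i$ is connected, some $v_{i+1}\in Q_i\cap N(v_i)$ has a neighbor in $Q_{i+1}$.

The resulting path $v_0v_1\cdots v_t$ is induced, and $v_1,\dots,v_t$ avoid $Z$. It is therefore a new leg. After $t$ legs we have an induced $\Sigma_t$, a contradiction. ∎

The next lemma says that a profitable exchange contains a small one that is nearly as profitable.

**Lemma 3.** *Let $B$ be a $t\Sigma_t$-free bipartite graph with sides $I\ne\varnothing$ and $J$. Suppose every node of $J$ has degree at most $b$, where $b\ge1$, and $J$ has positive weights $\mu$ with $\mu(J)\le|I|/4$. Then some nonempty $X\subseteq I$ satisfies $|X|\le Lb$ and $\mu(N(X))\le L|X|$.*

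*Proof.* If $|I|\le Lb$, take $X=I$. So assume $|I|>Lb$.

We have $\sum_{x\in I}\mu(N(x))\le b|I|/4$, so at most $|I|/4$ nodes $x\in I$ have $\mu(N(x))>b$. Delete them, and then delete the isolated nodes of $J$. Every remaining node of $J$ has weight at most $b$.

In the remaining graph, let $W$ be the node set of an induced $j\Sigma_t$ with $j\ge0$ as large as possible. Then $j<t$ and $|W|\le t^3$. The set $N[W]$ contains at most $t^3b\le|I|/4$ nodes of $I$, and its nodes in $J$ have total weight at most $t^3b$. Deleting $N[W]$ leaves a $\Sigma_t$-free graph whose side $I_0\subseteq I$ has at least $|I|/2$ nodes. Write $N_0$ for neighborhoods in this graph.

*Claim.* Every subset of $I_0$ with more than $|I|/4$ nodes contains a nonempty $X'$ with $|X'|\le2Kb$ and $\mu(N_0(X'))\le4K^2|X'|$.

To prove this, choose within the subset a minimal $I_1$ with $\mu(N_0(I_1))<|I_1|$. One exists because $\mu(J)\le|I|/4$. Put $J_1=N_0(I_1)$. Every $A\subseteq J_1$ has at least $\mu(A)$ neighbors in $I_1$, since otherwise removing those neighbors would contradict minimality.

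Apply Lemma 2 to the graph induced on $I_1\cup J_1$, with $\nu=1$ on $I_1$ and $\nu=\mu/(2K)$ on $J_1$. Here $D\le2b$. Taking neighborhoods in this graph, the resulting set $R$ satisfies

$$\nu(R\cap J_1)\le\frac{|N(R\cap J_1)|}{2K}\le\frac{\nu(N[R])}{2K}\le\frac{\nu(R)}2 .$$

So $X'=R\cap I_1$ has $\nu(R)/2\le|X'|\le2Kb$, and

$$\mu(N_0(X'))\le2K\,\nu(N[R])\le2K^2\nu(R)\le4K^2|X'|.$$

This proves the claim.

Now remove such sets from $I_0$, one after another, until their union $X$ has at least $b$ nodes. The claim applies each time, since more than $|I|/2-b\ge|I|/4$ nodes remain. Then $|X|\le(2K+1)b\le Lb$. In the original graph, $\mu(N(X))\le4K^2|X|+t^3b\le L|X|$. ∎

**Lemma 4.** *If $U$ contains a nonempty independent set $I$ with $C^dc(I)\le|I|\le k^d$, then* IMPROVE$(d,U,J,w)$ *does not fail.*

*Proof.* We use induction on $d$. If $|I|\le2q$, Step 1 succeeds; this covers $d=0$. Otherwise put $b=|I|/(Lk)$, and note that $b\ge1$.

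A sample of $q$ random nodes of $I$ misses a given subset of more than $b$ nodes with probability less than $e^{-q/(Lk)}\le1/n$. So there is a set $Y\subseteq I$, with $|Y|\le q$, such that

$$|N[u]\cap I|\le b\quad\text{for every }u\notin N[Y].\tag{6.1}$$

We show that no call in Step 3 fails while this $Y$ is being tried.

Each set $X$ returned satisfies $|X|\ge4w(J'\cap N[X])+2|S\cap N[X]|$. Step 4 therefore increases $|S|$ by at least $|X|/2$. This is positive, and is at least twice the $w$-weight removed from $J'$. Summing over the steps gives $c(S)\le c(Y)+|S|/2$.

Whenever Step 3 is reached, either $S$ is empty or $|S|<c(S)$. In both cases $|S|\le2c(Y)\le2c(I)$. Let $c'$ be the cost function of the recursive call, and put $I'=I-Y$. Then $I'\subseteq U'$ and $|I'|\ge|I|/2$, and

$$c'(I')\le4c(I)+2|S|\le8c(I)\le16\,C^{-d}|I'|.$$

Form a bipartite graph between $I'$ and a disjoint copy of $(J'\cup S)\cap N[I']$, joining nodes that are adjacent or equal in the input. Both sets are independent, so a node common to them gives only an isolated edge. The rest is an induced subgraph of the input. The bipartite graph is thus $t\Sigma_t$-free.

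Its second side avoids $N[Y]$, so by (6.1) the degrees there are at most $b$. With $\mu=C^dw'/64$, that side has weight at most $|I'|/4$. Lemma 3 gives a nonempty $X\subseteq I'$ with

$$C^{d-1}c'(X)\le|X|\le Lb\le k^{d-1}.$$

By induction the recursive call succeeds. Since $|S|$ cannot increase forever, Step 5 eventually returns. ∎

*Proof of Theorem 6.* Let $V$ be the node set, and put $d=\lceil\log n/\log k\rceil\le2\log n/\log k$. Start with $J=\varnothing$. Call IMPROVE$(d,V,J,w)$ with $w=2$ on $J$. If it returns $X$, replace $J$ by the larger independent set $(J-N[X])\cup X$, and repeat.

When the call fails, Lemma 4 applied to a maximum independent set gives $\alpha<2C^d|J|$. The ratio is thus at most $\rho=2C^d\le n^{c_H/\log k}$. Each call does $n^{O(q)}$ work and makes $n^{O(q)}$ further calls, so the total time is $n^{O(qd)}=2^{O(k\log^3n)}$.

For coloring, use this algorithm in Step 3 of the scheme in Section 2. Each round colors at least a fraction $1/(\rho\chi)$ of LEFT, so there are at most $1+\rho\chi\ln n$ rounds. ∎

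## 7. Spiders II: A Matching Lower Bound

The lower bound applies to more graphs than the algorithm does. Call a tree *hard* if it is neither a path nor a subdivided claw, and no two of its leaves have a common neighbor. One example is the spider with legs of lengths $1,2,2,2$.

**Theorem 7.** *Assume* (E), *and let $H$ contain an induced hard tree. There is a $c>0$ such that neither $\mathrm{GC}(H)$ nor $\mathrm{MIS}(H)$ has an algorithm with*

(i) *time $2^{(\log n)^a}$ and ratio $n^{c/(a\log\log n)}$, for any fixed $a\ge2$; or*

(ii) *time $2^{n^\epsilon}$ and ratio $2^{c/\epsilon}$, for any fixed $0<\epsilon\le c$.*

We first obtain a constant gap, keeping branching nodes far apart as Alekseev does [1]. We then amplify it by the graph composition of Garey and Johnson [13].

Let $F$ be the hard tree. To *substitute* a graph for a node is to replace the node by that graph, joining all of it to the node's former neighbors. Substituting one $F$-free graph into another gives an $F$-free graph. Indeed, a new copy of $F$ would have at least two nodes inside the substituted graph and at least one outside. By connectedness, some outside node of the copy is adjacent to all the inside ones. As $F$ has no cycles, the inside nodes are then leaves with a common neighbor, which is excluded.

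**Lemma 5.** *There is a $\gamma>1$ for which it is NP-hard to distinguish, among $F$-free graphs with $s$ nodes, those with $\chi\le3$ from those with $\alpha\le s/(3\gamma)$.*

*Proof.* For some $\beta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every assignment of three colors leaves at least a fraction $\beta$ of the edges monochromatic [10]. Call these the *good* and *bad* cases. Let the given graph have $m$ edges.

Create points $v_i$ and $e_i$ for each node $v$, edge $e$, and $i\in\mathbb Z_3$. Form a triple $\{v_0,v_1,v_2\}$ for each node $v$, and a triple $\{u_i,v_i,e_i\}$ for each edge $e=uv$ and each $i$. Every point lies in one triple or in six.

In the good case, let $\phi$ be a proper coloring. Give $v_i$ the color $i-\phi(v)$, and give $e_i$ the color missing from its triple. Every triple then receives all three colors.

In the bad case, let $P$ be any set of points. Call a triple *wrong* unless it has exactly one point in $P$. Color $v$ with $i$ if $P\cap\{v_0,v_1,v_2\}=\{v_i\}$, and arbitrarily if there is no such $i$. Each monochromatic edge has a wrong triple of its own or at one of its ends. So at least $\beta m/5$ triples are wrong.

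We now build a graph. Represent a point lying in one triple by a single node, regarded as a tree with one leaf. Represent a point lying in six triples by a copy of a fixed tree with six leaves and maximum degree 3. Choose this tree so that its nodes of degree 3 are at distance more than $|F|$ from each other and from the leaves.

Replace each tree edge $xy$ by two triangles $xzz'$ and $yzz'$, where $z,z'$ are new nodes and $x,y$ become nonadjacent. For each triple, form a triangle on one leaf from each of its three trees, using each leaf once. Let $T=O(m)$ be the number of triangles introduced.

Every edge lies in one of these triangles. Every node lies in at most two of them, except that tree nodes of degree 3 lie in three. So there is no induced $K_{1,4}$, and distinct centers of induced copies of $K_{1,3}$ are more than $|F|$ apart. The tree $F$ has a node of degree at least 4 or two nodes of degree 3. Hence the graph is $F$-free.

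In the good case it is 3-colorable. Give all tree nodes the color of their point, and give each pair $z,z'$ the other two colors.

In the bad case, take an independent set $I$. If $I$ meets both triangles replacing $xy$, it contains both of $x,y$ or neither. Fix a node in each tree, and let $P$ be the set of points whose fixed node is in $I$. For each wrong triple, $I$ must miss the triple's own triangle or a triangle in one of its three trees. One missed triangle accounts for at most six triples. So $I$ misses at least $\beta m/30$ triangles, and meets at most $T/\gamma$ of them, for a constant $\gamma>1$.

Finally, substitute for each node an edgeless graph, with as many nodes as there are triangles containing it. The result is $F$-free and has $s=3T$ nodes. It is 3-colorable in the good case. An independent set meets each triangle at most once, so in the bad case $\alpha\le T/\gamma$. ∎

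*Proof of Theorem 7.* By (E), there is a $\delta>0$ such that the problem of Lemma 5 cannot be solved in time $2^{O(s^\delta)}$.

Given an instance $G$, put $G^1=G$, and obtain $G^{d+1}$ by substituting $G^d$ for every node of $G$. The graph $G^d$ has $n=s^d$ nodes. It is $F$-free, and hence $H$-free. Also $\alpha(G^d)=\alpha(G)^d$ and $\chi(G^d)\le\chi(G)^d$.

In the good case, $\chi(G^d)\le3^d$ and $\alpha(G^d)\ge n/3^d$. In the bad case, $\alpha(G^d)\le n/(3\gamma)^d$ and $\chi(G^d)\ge(3\gamma)^d$. An algorithm for either problem with ratio below $\gamma^d=n^{\log\gamma/\log s}$ therefore tells the cases apart.

For (i), take $d=\lfloor s^{\delta/a}/\log s\rfloor$. Then $(\log n)^a\le s^\delta$, so the total time is $2^{O(s^\delta)}$. For large $s$ we have $\log\log n\ge\delta\log s/(2a)$, and so

$$\gamma^d\ge n^{\delta\log\gamma/(2a\log\log n)}.$$

For (ii), let $\epsilon\le\delta$ and take $d=\lfloor\delta/\epsilon\rfloor$. Then $n^\epsilon\le s^\delta$ and $\gamma^d\ge2^{\delta\log\gamma/(2\epsilon)}$.

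Any positive $c<\min\{\delta,\frac12\delta\log\gamma\}$ now proves the theorem. ∎

Taking $k=\lfloor(\log n)^{a/5}\rfloor$ and $k=\lfloor n^{\epsilon/2}\rfloor$ in Theorem 6, we find that the bounds meet.

**Corollary.** *Assume* (E). *Let every component of $H$ be a spider, and let one have at least four legs, three of length at least two.*

*For fixed $a\ge4$, the best ratio attainable in time $2^{(\log n)^a}$ is $n^{\Theta(1/(a\log\log n))}$, for both $\mathrm{GC}(H)$ and $\mathrm{MIS}(H)$. For small fixed $\epsilon>0$, the best ratio attainable for $\mathrm{MIS}(H)$ in time $2^{n^\epsilon}$ is $2^{\Theta(1/\epsilon)}$. The implied constants depend only on $H$.*

By passing to complements, the statements about independent sets apply to MAXIMUM CLIQUE on graphs that exclude the complement of $H$.

## 8. Conclusion

Under our assumptions, Johnson's two heuristics are hard to improve upon when one subgraph is forbidden. First fit has a bounded ratio whenever any polynomial-time algorithm does. For every other $H$, algorithm $D3$ is within a constant factor of the best whenever it can be run efficiently.

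The boundary of the bounded type is now known for all $H$, but the other boundaries are not. For forests with two nodes of degree at least 3 in one component, we have proved only lower bounds. Does $n^{\Theta(1/\log\log n)}$ remain the exact order whenever such a forest contains a hard tree? Do all forests without an induced hard tree admit a polylogarithmic ratio in quasi-polynomial time? Can the ratio $n^{O(1/\log\log n)}$ be reached for spiders in polynomial time? And what is the best leading constant for $2K_2$-free graphs?
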